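# How Much Planning Data Can Be Forgotten? The Memory Overhead of Learning Lipschitz Upper Bounds Online

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimistic planning can be guided by upper bounds learned from earlier planning trees. Lipschitz approximation keeps these bounds valid, but its memory grows, so samples must be discarded before their usefulness is known. We determine the cost of this uncertainty for the Euclidean norm in dimension $p\ge2$. Suppose that a manager who knows the future stays within $\varepsilon$ of the lossless bound at all times, while storing $m$ samples over the whole run. For every fixed noninteger $c>1$, an online manager can stay within $c\varepsilon$ using $m\,\varepsilon^{-(p-1)/\lceil c\rceil}$ samples, up to logarithmic factors, and this exponent is optimal in the worst case. The lower bound counts bits. It holds for any randomized learner that must return upper bounds, whatever its representation, even when the samples are exact optimal values. Polylogarithmic overhead is therefore possible exactly when the error may grow by a factor of order at least $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We also construct systems where the forgotten information causes regret for optimistic planning.

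*Keywords:* optimistic planning, Lipschitz approximation, memory management, streaming algorithms, lower bounds.

## 1. Introduction

Optimistic planning for deterministic systems (OPD) chooses an action by growing a tree of action sequences, in the order given by upper bounds on their values [2]. Buşoniu, Daniels and Babuška [1] proposed to learn these bounds, called b-values, from the trees of earlier steps. Their regret guarantee depends on the uniform error of the learned function. Among their five approximators, only the Lipschitz one is guaranteed to remain an upper bound. It places a cone at each sample and returns the lowest cone.

This approximator must manage its memory. The rule in [1] removes samples that contribute nothing, so it loses no information but may retain every sample. A further heuristic, suggested there without analysis, removes the samples that contribute least. We ask how well *any* rule can do, compared with the best selection of samples in hindsight.

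The difficulty is that a sample with a small contribution may later be the only short justification for many other samples. If it has been discarded, the manager must either store those samples or accept a second error on top of the first. We show exactly how often this can be repeated. If the error may be $c$ times that of the best selection, the optimal memory overhead is as follows, up to logarithmic factors:

| Error factor | $1<c<2$ | $2<c<3$ | $L-1<c<L$ |
|---|---|---|---|
| Overhead | $\varepsilon^{-(p-1)/2}$ | $\varepsilon^{-(p-1)/3}$ | $\varepsilon^{-(p-1)/L}$ |

Here the norm is Euclidean, $p\ge2$, and the best selection is charged for every sample it ever stores. The lower bound also covers neural networks and kernel machines, provided they are required to give upper bounds. The matching manager is deterministic and stores a subset of the samples. We study memory only, and do not optimize the time taken to process a sample.

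Envelopes of cones go back to Lipschitz optimization [3]. In learning control, the number of samples or cells is usually bounded by a covering number of the state space [4, 5]. This is of order $\varepsilon^{-p}$ however simple the data are. Offline pruning of envelopes is studied in max-plus methods [6], and memory constraints have recently been considered for Lipschitz bandits [7].

The closest result we know concerns convex hulls. Blum et al. [8] show that, in three or more dimensions, no one-pass algorithm storing a subset of the points can maintain an approximate hull whose size is bounded by a function of the optimal size. We take from that work the idea of stacking layers, each within the tolerance of the previous one. For cones, we obtain the rate of the overhead, a bound against arbitrary representations, and a matching algorithm. To our knowledge, none of these was known. Three standard tools also enter: the information bound for the index problem [9], geometric thresholds as in streaming set cover [10], and the merging of summaries of equal rank [11].

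Section 2 gives the background and states the problem. Section 3 proves the lower bound and its effect on planning. Section 4 presents the matching manager, and Section 5 concludes.

## 2. Background

### 2.1. Optimistic Planning with Learned b-Values

Consider a deterministic system with compact state space $X\subset\mathbb R^p$, $K$ actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Write $V_{\max}=1/(1-\gamma)$, and let $V^*$ and $Q^*$ be the optimal value functions. The regret of action $u$ at $x$ is $V^*(x)-Q^*(x,u)$.

Given a function $\hat V$, the planner OPD$^+$ of [1] makes $n$ expansions, starting with the root. A leaf at depth $d$ with state $x$ has priority equal to its discounted partial return plus $\gamma^d\hat V(x)$. A leaf of highest priority is expanded by simulating all actions. At the end, the planner returns the first action of a sequence with the largest partial return. The backed-up b-values of the inner nodes become training samples $(x_i,b_i)$.

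Suppose $V^*$ is $\ell$-Lipschitz in the Euclidean norm. A set $\mathcal M$ of sample indices defines the approximator
$$
V_{\mathcal M}=\min\Big\{V_{\max},\ \min_{i\in\mathcal M}\varphi_i\Big\},\qquad \varphi_i(x)=b_i+\ell\|x-x_i\|. \tag{1}
$$
If $b_i\ge V^*(x_i)$ for all $i$, then $V_{\mathcal M}\ge V^*$.

The heuristic in [1, footnote 4] deletes the sample with the smallest score $V_{\mathcal M\setminus\{i\}}(x_i)-b_i$. Applied after each arrival, it can fail at any capacity $N\ge2$. Take $\ell=1$, $V_{\max}\ge4$, and exact samples of $V^*(x)=2-x/2$ on $[-1,1]$. Present first $-1/N,\dots,-(N-1)/N$, and then move from $0$ to $1$ in equal steps shorter than $1/N$. Once the capacity is exceeded, the smallest score always belongs to the previous position of the moving point. The final error at $x=1/4$ is $3/8$, whereas evenly spread samples give error $O(1/N)$.

### 2.2. Problem Setting

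Samples arrive in a finite stream. After $t$ samples, the *lossless bound* is $E_t=V_{\{1,\dots,t\}}$, and $E$ denotes its final value. It is the largest $\ell$-Lipschitz function below $V_{\max}$ and the samples. A learner that knows nothing else must therefore stay above $E_t$ to be sure of staying above $V^*$.

Fix $\varepsilon>0$. A set $I$ of indices is a *reference memory* if
$$
V_{I\cap\{1,\dots,t\}}\le E_t+\varepsilon\quad\text{on }X,\text{ for every }t.
$$
Let $m$ be the smallest size of a reference memory, or $1$ if that size is zero.

A *manager* keeps a subset $\mathcal M$ of the samples, each with a tag of $O(\log(1/\varepsilon))$ bits, and cannot recover discarded samples. It has *error factor* $c$ and *overhead* $W$ if, after each sample of every stream,
$$
V_{\mathcal M}\le E_t+c\varepsilon\ \text{ on }X,\qquad |\mathcal M|\le Wm.
$$

We work in normalized units. States are centered and multiplied by $\ell/\varepsilon$. Values are divided by $\varepsilon$ and shifted so that $V_{\max}$ becomes a number $R$. Thus $\ell=\varepsilon=1$, and we consider samples with $\|x_i\|\le R$ and $b_i\in[0,R]$. One should think of $R$ as being of order $1/\varepsilon$. The functions in (1) are defined on all of $\mathbb R^p$.

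The triangle inequality gives
$$
\varphi_j(x_i)\le b_i+g\quad\Longrightarrow\quad\varphi_j\le\varphi_i+g\ \text{ everywhere}. \tag{2}
$$
So $I$ is a reference memory exactly when, for each $i$, either $b_i\ge R-1$ or some $j\in I$ with $j\le i$ satisfies $\varphi_j\le\varphi_i+1$.

Throughout, $p\ge2$ and $L\ge2$ are integers, and $0<\delta\le1/2$.

## 3. Lower Bound

We build a tree of samples with $L$ levels below its root. Each sample lies one unit below the cone of its parent. The branches are so nearly straight that these units add up along a branch. Yet they are so well separated that a sample is useless at the end of any branch that does not contain it.

### 3.1. Construction

Set
$$
H=R/4,\qquad A=H^{1/L},\qquad q=\Big\lfloor\frac{\delta A}{16L^2\sqrt p}\Big\rfloor. \tag{3}
$$
The results of this section are vacuous if $q=0$, so assume $q\ge1$. Then $A\ge32L^2$, and $\chi:=4Lq\sqrt p/A$ is at most $\delta/(4L)$.

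Write points as $(s,y)\in\mathbb R\times\mathbb R^{p-1}$. Let $\psi_0=0$ and $\psi_k=(A^k/H)^2$ for $1\le k<L$. Define $0=s_0<\dots<s_L=H$ and spacings $\sigma_k$ by
$$
\frac1{H-s_k}=\frac1H+\psi_k\quad(0\le k<L),\qquad \sigma_k=\frac{4LH}{A^k}\quad(1\le k\le L).
$$
Let $\Sigma=\{1,\dots,q\}^{p-1}$. A word $a=(a_1,\dots,a_L)\in\Sigma^L$ defines a *branch*, the graph over $[0,H]$ of
$$
y_a(s)=\sum_{k=1}^L\sigma_ka_k\,\frac{\max\{s-s_{k-1},0\}}{H-s_{k-1}}. \tag{4}
$$
The part over $[0,s_k]$ depends only on the prefix $v=(a_1,\dots,a_k)$. Denote the endpoint of this part by $x_v$ and its length by $\operatorname{len}(v)$. The sample of $v$ is $(x_v,b_v)$, where
$$
b_v=L-k+\operatorname{len}(v).
$$
The empty prefix is the root, with sample $(0,L)$.

We record some estimates. For $1\le k<L$,
$$
\frac{\sigma_k}{H-s_k}=4L\Big(A^{-k}+\frac{A^k}H\Big)\le\frac{8L}A. \tag{5}
$$
Also $\sigma_L/(H-s_{L-1})=4L(H^{-1}+A^{-2})\le8L/A$. Each term of (4) thus has slope at most $2\chi$, and each branch has slope at most $2L\chi\le1/4$. In particular, $\|x_v\|\le2H$ and $0\le b_v\le3H<R$.

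Consecutive levels are far apart. For $1\le k<L$,
$$
s_k-s_{k-1}=(\psi_k-\psi_{k-1})(H-s_k)(H-s_{k-1})\ge\frac{3/4}{(A^{-k}+A^k/H)^2}\ge\frac{3A^2}{16}, \tag{6}
$$
and $s_L-s_{L-1}\ge A^2/2$.

Finally, let $P$ be the parent of $v$, and let $x'$ be a point whose first coordinate is at least that of $x_v$. The unit vector $e$ from $x_P$ to $x_v$ satisfies $\langle e,x'-x_v\rangle\ge-\|x'-x_v\|/4$. Since $\|x'-x_P\|\ge\langle e,x'-x_P\rangle$, we obtain
$$
\|x'-x_P\|+\|x_v-x'\|-\|x_v-x_P\|\ge\tfrac34\|x'-x_v\|. \tag{7}
$$

### 3.2. Analysis

The *excess* of a path is its length minus the distance between its endpoints.

**Lemma 1.** *Let $a\in\Sigma^L$ and $z=x_a$.*

*(i) The branch of $a$ has excess at most $\delta/2$.*

*(ii) Let $P=(a_1,\dots,a_{k-1})$ and $w=(P,a')$, where $a'\ne a_k$. The path $x_P\to x_w\to z$ has excess at least $L$.*

*Proof:* On the unit ball, the Hessian of $\xi\mapsto\sqrt{1+\|\xi\|^2}$ has eigenvalues in $[1/3,1]$. Expand this function about the mean slope $\bar\xi$ of a graph with $\|y'\|\le1$. The linear term integrates to zero, so
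$$
\tfrac16\int\|y'-\bar\xi\|^2ds\ \le\ \text{excess}\ \le\ \tfrac12\int\|y'-\bar\xi\|^2ds. \tag{8}
$$

For (i), subtract its mean from the derivative of the $k$th term of (4). The result has $L^2$ norm $\sigma_k\|a_k\|\sqrt{\psi_{k-1}}\le\chi$. The excess is therefore at most $(L\chi)^2/2\le\delta/2$.

For (ii) with $k=L$, inequality (7) gives excess at least $3\sigma_L/4=3L$. Suppose $k<L$. The line through $x_P$ and $x_w$ meets the plane $s=H$ at a point whose offset to $z$ is
$$
\Delta=\sigma_k(a_k-a')+\sum_{i>k}\sigma_ia_i.
$$
The sum has norm at most $2q\sqrt p\,\sigma_k/A\le\sigma_k/2$. Hence $\sigma_k/2\le\|\Delta\|\le2q\sqrt p\,\sigma_k$.

The slope changes at $x_w$ by $\Delta/(H-s_k)$. By (5), this has norm at most $4\chi\le1/4$, so (8) applies. Its integral equals
$$
\frac{(s_k-s_{k-1})(H-s_k)}{H-s_{k-1}}\cdot\frac{\|\Delta\|^2}{(H-s_k)^2}=(\psi_k-\psi_{k-1})\|\Delta\|^2\ge\tfrac3{16}\psi_k\sigma_k^2=3L^2.
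$$
The excess is at least $L^2/2\ge L$. ■

Given a word $a$ and sets $B_1,\dots,B_L\subset\Sigma$, form a stream as follows. Present the root. Then, for $k=1,\dots,L$, present the samples of $(a_1,\dots,a_{k-1},a')$ for $a'\in B_k$, in lexicographic order. Call the stream *positive* if $a_k\in B_k$ for all $k$, and *negative* if $a_k\notin B_k$ for all $k$.

**Lemma 2.** *In each such stream the samples are exact, meaning that $E(x_v)=b_v$ for every presented $v$. Moreover, with $z=x_a$:*

*(i) a positive stream has $m\le L$ and $E(z)\le\|z\|+\delta/2$;*

*(ii) a negative stream has $E(z)=\|z\|+L$.*

*Proof:* In a positive stream, the $L$ proper prefixes of $a$ are presented. Every sample other than the root lies one unit below the cone of an earlier one among them. They form a reference memory by (2). The sample of $a$ is also presented, and Lemma 1(i) gives $b_a\le\|z\|+\delta/2$.

In a negative stream, the root cone has value $\|z\|+L<R$ at $z$. By Lemma 1(ii), a presented sample at level $k\ge1$ gives a value of at least $(L-k)+\|z\|+L$ there. This proves (ii).

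For exactness, we check that $\varphi_w(x_v)\ge b_v$ for all presented $v\neq w$.

- If $w$ and $v$ are at the same level, they are siblings, and the triangle inequality suffices.
- Suppose $w$ is shallower than $v$, and $v$ is at level $k$. Then $\varphi_w(x_v)\ge L-k+1+\|x_v\|\ge b_v$, because a part of a branch has no more excess than the whole branch.
- Suppose $w$ is deeper, and $v$ has parent $P$. Then $P$ is an ancestor of $w$, so $b_w\ge b_P+\|x_w-x_P\|-L$. By (6) and (7), $\varphi_w(x_v)-b_v\ge9A^2/64-L\ge0$.
- If $v$ is the root, then $\varphi_w(0)\ge s_1\ge L=b_v$. ■

A *learner with $S$ bits* has at most $2^S$ memory states between consecutive samples. It may use unlimited computation and a random string that is not charged to its memory. Its final state and this string determine a function $\hat V$.

To draw a random positive or negative stream, choose $a$ uniformly. Then choose the sets $B_k$ independently and uniformly, subject to $a_k\in B_k$ or to $a_k\notin B_k$, respectively.

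**Lemma 3.** *Suppose $S<q^{p-1}/(6L^2)$. Consider any event determined by $a$, the learner's random string and its final state. Its probabilities under positive and negative streams differ by less than $1/2$.*

*Proof:* Change the condition on $B_k$ from negative to positive, one level at a time. At level $k$, fix the random string and all pairs $(a_i,B_i)$ with $i\ne k$. The memory state $Y$ after level $k$ is then a function of $B_k$ alone. The event is determined by $(Y,a_k)$.

For an unconditioned uniform $B_k$, the membership bits $\xi_\alpha$, $\alpha\in\Sigma$, are independent. Their mutual informations with $Y$ therefore satisfy $\sum_\alpha \mathrm I(\xi_\alpha;Y)\le S\ln2$. By Pinsker's inequality, the laws of $Y$ given $\xi_\alpha=0$ and given $\xi_\alpha=1$ are at total variation distance at most $\sqrt{2\,\mathrm I(\xi_\alpha;Y)}$.

Average over $\alpha=a_k$ and use concavity. One change alters the probability by at most $\sqrt{2S\ln2/q^{p-1}}$, and the $L$ changes together alter it by less than $\sqrt{(\ln2)/3}<1/2$. ■

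The lower bound now follows.

**Theorem 1.** *Let $X$ contain the ball of radius $R$, and let $q$ be given by (3). Suppose a learner with $S$ bits has the following properties, for each fixed $x\in X$ and each stream constructed above:*

*(i) $\hat V(x)\ge E(x)$ with probability at least $3/4$;*

*(ii) if $m\le L$, then $\hat V(x)\le E(x)+L-\delta$ with probability at least $3/4$.*

*Then*
$$
S\ \ge\ \frac{q^{p-1}}{6L^2}=\frac1{6L^2}\Big\lfloor\frac{\delta\,(R/4)^{1/L}}{16L^2\sqrt p}\Big\rfloor^{p-1}.
$$

*Proof:* Consider the event $\hat V(z)<\|z\|+L$. By Lemma 2, it has probability at least $3/4$ on positive streams and at most $1/4$ on negative streams. Apply Lemma 3. ■

*Remarks:* Accuracy is demanded only on streams that $L$ samples can summarize. Validity is demanded on the other streams too, and this is essential. Otherwise the learner could simply assume that a forgotten parent had been present. □

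### 3.3. Effect on Planning

A learner can escape Theorem 1 by giving up validity. The next result shows that OPD$^+$ suffers from either kind of error. Values are again in their original units.

**Theorem 2.** *Let $K\ge2$, $L\ge8$, $\delta=1/2$ and $R=1/\varepsilon$. Let $h$ be the largest integer with $\gamma^h>1/2$. Take any learner with $S<q^{p-1}/(6L^2)$ bits. There exist a finite deterministic system with $\ell$-Lipschitz $V^*$, a stream of exact samples of $V^*$, and a state $x^\circ$ with the following property. With probability at least $1/4$, OPD$^+$ using the learned function has regret at least $\gamma L\varepsilon/8$ at $x^\circ$, either*

*(a) for every budget $n\ge2$; or*

*(b) for every budget $2\le n\le K^h$, although a reference memory of $L$ samples gives zero regret for every $n\ge2$.*

*The system has an absorbing goal state, whose value $V_{\max}$ is given to the planner.*

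*Proof:* We keep normalized coordinates for the states and for $E$. For a positive or negative stream, put
$$
V=\gamma V_{\max}+\varepsilon E,\qquad \tilde z=z+\frac z{4\|z\|},\qquad\zeta=\gamma V_{\max}+\varepsilon\|z\|.
$$
Every cone is at least $\|x\|$ at $x$. With Lemma 2, this gives $\zeta\le V(\tilde z)\le\zeta+\varepsilon/2$ on positive streams. On negative streams, $V(\tilde z)\ge\zeta+(L-1/4)\varepsilon$.

The states are all points $x_v$, the points $\tilde z$ of all words, the goal $(-R,0)$, and $x^\circ$. From any $x=x_v$, and from the goal itself, all actions lead to the goal with reward $\varepsilon E(x)$. This reward is $1$ at the goal. Each $\tilde z$ is absorbing, with reward $(1-\gamma)V(\tilde z)$. Hence $V^*=V$ on these states. Place $x^\circ$ far enough away that $V^*$ is Lipschitz whatever its value at $x^\circ$.

By Lemma 3, one of the following holds with probability above $1/4$:

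(a) $\hat V(\tilde z)<\zeta+L\varepsilon/2$, under negative streams;

(b) $\hat V(\tilde z)\ge\zeta+L\varepsilon/2$, under positive streams.

Fix a word and a stream for which the corresponding probability is at least $1/4$. Set $\vartheta=\zeta+L\varepsilon/2$ in case (a), and $\vartheta=\zeta+L\varepsilon/4$ in case (b).

At $x^\circ$, action 1 leads to $\tilde z$ with reward $1$. The other actions lead to the goal with reward $r=1-\gamma(V_{\max}-\vartheta)\in(1-\gamma,1)$. Every goal node has priority $1+\gamma\vartheta$. If $\hat V(\tilde z)<\vartheta$, only goal nodes are expanded after the root. Since $r+\gamma>1$, a goal action is then returned for every $n\ge2$.

In case (a), this choice has regret $\gamma(V(\tilde z)-\vartheta)\ge\gamma L\varepsilon/8$.

In case (b), the goal actions are optimal. The reference memory gives a value of at most $\zeta+3\varepsilon/2<\vartheta$ at $\tilde z$, so it leads to zero regret. With the learned function, a node at depth $d$ under action 1 has priority
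$$
1+\gamma V(\tilde z)+\gamma^d\big(\hat V(\tilde z)-V(\tilde z)\big).
$$
Since $\hat V(\tilde z)-V(\tilde z)\ge2(\vartheta-V(\tilde z))$, this exceeds $1+\gamma\vartheta$ for $d\le h+1$. There are at least $K^h$ such nodes, so no goal node is expanded when $n\le K^h$. Action 1 is returned, with regret at least $\gamma\varepsilon(L/4-1/2)\ge\gamma L\varepsilon/8$. ■

*Remarks:* Apart from uninformative samples at the goal, these streams are the data that the method of [1] collects when it is restarted from the presented states in turn. In case (a) no budget removes the regret, whereas the regret of OPD without learning tends to zero [2]. In case (b), the values $K=3$ and $\gamma=0.95$ used in [1] give $K^h=3^{13}>10^6$. □

## 4. A Matching Memory Manager

### 4.1. Algorithm

The score of [1] measures how much a sample improves the bound at its own state. We also measure how widely the improvement extends. A small improvement is accepted if it is wide, and a large one is accepted even if it is narrow.

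Width is measured by $\mu_y(G)\propto\int_G\|x-y\|^{-1}dx$, scaled so that the ball of radius $r$ about $y$ has measure $r^{p-1}$. Set
$$
\eta=\frac\delta{3L},\qquad J=\Big\lceil(p+1)\log_2\lceil2(p+1)R/\eta\rceil\Big\rceil,\qquad\tau=\frac\eta J.
$$
For $-1\le k\le L-1$, define
$$
\lambda_k=k+(k+1)\eta,\qquad w_k=2R\Big(\frac\eta{2R}\Big)^{(k+1)/L}.
$$
Thus $\lambda_k-1=\lambda_{k-1}+\eta$ and $w_{L-1}=\eta$.

Each stored sample has an integer rank. Acceptance is tested against the auxiliary function
$$
F=\min\Big\{R,\ \min_{i\in\mathcal M}\big[\varphi_i-\tau\operatorname{rank}(i)\big]\Big\}.
$$
The planner still uses $V_{\mathcal M}$. Write $F_t$ for $F$ after sample $t$, with $F_0=R$.

**Algorithm 1** Processing sample $i$

1. For $k=0,\dots,L-1$, let $G_{i,k}=\{x\in\mathbb R^p: F_{i-1}(x)-\varphi_i(x)>\lambda_k\}$.
2. If $\mu_{x_i}(G_{i,k})\ge w_k^{p-1}$ for some $k$, *accept* $i$ and store it with rank $0$. Otherwise discard it.
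3. While two distinct stored samples $j,j'$ have equal rank and $\varphi_j(x_{j'})\le b_{j'}+\tau$, delete $j'$ and increase the rank of $j$ by one.

### 4.2. Analysis

Assume $R\ge3L/\delta$. Below, $C$ and $c_0$ denote positive constants that depend only on $p$, and $C$ may change between occurrences.

**Lemma 4.** *The functions $F_t$ are $1$-Lipschitz and nonincreasing in $t$, and no rank exceeds $J$. For all $j\le t$ and $-1\le k\le L-1$,*
$$
\mu_{x_j}\{F_t-\varphi_j>\lambda_k\}\le w_k^{p-1},\qquad F_t\le\varphi_j+\lambda_{L-1}+2\eta\le\varphi_j+L. \tag{9}
$$

*Proof:* By (2), the rank increase in step 3 compensates for the deletion. So $F_t$ is nonincreasing. It is $1$-Lipschitz as a minimum of such functions. It now suffices to prove (9) at $t=j$.

For $k=-1$, the set in (9) lies in the ball of radius $R+1\le2R$ about $x_j$. If $j$ is accepted, then $F_j\le\varphi_j$, and the other claims follow. If $j$ is rejected, the measure bounds hold by step 2. In that case also $F_j(x_j)\le b_j+\lambda_{L-1}+2\eta$, since otherwise $G_{j,L-1}$ would contain the ball of radius $\eta$ about $x_j$. The Lipschitz property extends this inequality to all points.

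The function $F_{i-1}-\varphi_i$ is nonincreasing along rays from $x_i$. So each nonempty $G_{i,k}$ contains $x_i$ and is star-shaped about it. If $i<i'$ are both accepted, it follows that $\varphi_i(x_{i'})>b_{i'}+\eta$. A cube of side $\eta/(p+1)$ in $(x,b)$-space thus contains at most one accepted sample, and at most $2^J$ samples are ever accepted. Reaching rank $r$ requires $2^r$ accepted samples, so no rank exceeds $J$. ■

Put $\Lambda=(w_{k-1}/w_k)^{p-1}=(2R/\eta)^{(p-1)/L}$. The next lemma bounds how many stored samples one reference sample can account for.

**Lemma 5.** *Fix a sample $j$ and a level $k\in\{0,\dots,L-1\}$. Let $\mathcal A$ be the set of samples $i>j$ that pass the test at level $k$ and satisfy $\varphi_j\le\varphi_i+1$. After any sample has been processed,*
$$
|\mathcal A\cap\mathcal M|\le C\,\Lambda\,J^2(L/\tau)^p.
$$

*Proof:* Translate so that $x_j=0$. Write $G_i=G_{i,k}$, $w=w_k$, $D_i=\|x_i\|$, and $g_i=\varphi_j(x_i)-b_i$. Since $x_i\in G_i$, (9) gives $-L<g_i\le1$. Let
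$$
Z=\{F_j-\varphi_j>\lambda_{k-1}\},\qquad\text{so that}\quad\mu_0(Z)\le\Lambda w^{p-1}.
$$
For $i\in\mathcal A$ and $x\in G_i$,
$$
F_{i-1}(x)-\varphi_j(x)>\lambda_{k-1}+\eta,\qquad F_i(x)<F_{i-1}(x)-\eta. \tag{10}
$$
Hence $G_i\subset Z$. Since $F_j-\varphi_j\le L$ and $\lambda_{k-1}\ge-1$, each point lies in at most $2L/\eta$ of the sets $G_i$. So at most $8L\Lambda/\eta$ samples in $\mathcal A$ have $\mu_0(G_i)\ge w^{p-1}/4$. Call the remaining samples in $\mathcal A$ *narrow*. We count the stored narrow samples in three steps.

*Step 1: a narrow sample improves the bound at a distant point in a nearly radial direction.* Outside the ball of radius $D_i$ about $x_i$, we have $\|x\|\le2\|x-x_i\|$, and so $\mu_{x_i}\le2\mu_0$. For narrow $i$, the part of $G_i$ inside that ball therefore has $\mu_{x_i}$-measure at least $w^{p-1}/2$. In particular $D_i>0$. Put $e_i=x_i/D_i$.

Let $x=x_i+r\omega\in G_i$, where $\|\omega\|=1$ and $0<r\le D_i$. By (9), $\varphi_i(x)<\varphi_j(x)+L$. Thus
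$$
2L\ge L+g_i>D_i+r-\|x\|=\frac{D_ir\|\omega-e_i\|^2}{D_i+r+\|x\|}\ge\frac r4\|\omega-e_i\|^2.
$$
Integrating in polar coordinates, the part of $G_i$ within distance $r\le D_i$ of $x_i$ has $\mu_{x_i}$-measure at most $C(Lr)^{(p-1)/2}$.

Choose $r_0=c_0w^2/L$, with $c_0$ small enough that $C(Lr_0)^{(p-1)/2}<w^{p-1}/2$. Then $D_i>r_0$, and $G_i$ extends beyond distance $r_0$ from $x_i$. As $G_i$ is star-shaped, it contains a point
$$
y_i=x_i+r_0\omega_i,\qquad\|\omega_i\|=1,\qquad\|\omega_i-e_i\|^2\le8L/r_0. \tag{11}
$$

*Step 2: comparable stored samples have separated directions.* Group the stored narrow samples according to:

- their rank;
- the interval $[D,2D)$ containing $D_i$, where $D\in\{r_0,2r_0,4r_0,\dots\}$;
- the interval containing $g_i$, in a partition into intervals of length $\tau/2$.

Since $c_0\eta^3\le r_0<D_i\le2R$, there are at most $CJ^2L/\tau$ groups. For one group, set
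$$
\beta=\frac{\tau r_0}{16L}\le\frac{r_0}4,\qquad\theta=\frac{\sqrt{\tau\beta/6}}D.
$$
We claim that distinct members satisfy $\|e_i-e_{i'}\|>\theta$.

For unit vectors $e,e'$ and distinct $s,s'\ge0$, the identity $\|se-s'e'\|^2=(s-s')^2+ss'\|e-e'\|^2$ gives
$$
\|se-s'e'\|\le|s-s'|+\frac{ss'\|e-e'\|^2}{2|s-s'|}. \tag{12}
$$
Suppose $\|e_i-e_{i'}\|\le\theta$. If $\max\{D_i+\beta,D_{i'}\}\le s\le3D$, then (12) yields
$$
\varphi_i(se_{i'})\le b_j+s-g_i+\tau/2\le b_j+s-g_{i'}+\tau=\varphi_{i'}(se_{i'})+\tau. \tag{13}
$$
If $D_{i'}\ge D_i+\beta$, take $s=D_{i'}$. The two samples then meet the merging condition of Algorithm 1, which is impossible once its loop has ended. The same holds with $i$ and $i'$ exchanged.

Hence $|D_i-D_{i'}|<\beta$, and we may assume $i<i'$. Inequality (13) applies at $x'=x_{i'}+2\beta e_{i'}$. By (11) and (12),
$$
\|y_{i'}-x'\|\le r_0-2\beta+16L\beta/r_0=r_0-2\beta+\tau.
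$$
Consequently,
$$
F_{i'-1}(y_{i'})\le\varphi_i(y_{i'})\le\varphi_i(x')+\|y_{i'}-x'\|\le\varphi_{i'}(y_{i'})+2\tau.
$$
Since $2\tau\le\eta\le\lambda_k$, this contradicts $y_{i'}\in G_{i'}$. The claim is proved.

*Step 3: separated directions use disjoint parts of $Z$.* For each member $i$ of the group, consider the sector
$$
\{se:\ 0<s\le D/2,\ \|e\|=1,\ \|e-e_i\|\le\theta/2\}.
$$
These sectors are disjoint. For a point $x=se$ of the sector, (12) gives $\|x-x_i\|\le D_i-s+D\theta^2/8\le D_i-s+\eta$. Using (10) at $x_i$ and $F_j\ge F_{i-1}$,
$$
F_j(x)\ge F_j(x_i)-\|x-x_i\|>\varphi_j(x)+\lambda_{k-1}.
$$
So the sector lies in $Z$.

We have $D\theta=\sqrt{c_0/96}\;\tau w/L$. Also $\theta\le C$, because $D\ge r_0$ and $\tau\le w$. Each sector thus has $\mu_0$-measure at least $(\tau w/L)^{p-1}/C$, and the group has at most $C\Lambda(L/\tau)^{p-1}$ members. Sum over the groups and add the samples that are not narrow. ■

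**Theorem 3.** *Let $R\ge3L/\delta$. On every stream with $\|x_i\|\le R$ and $b_i\in[0,R]$, Algorithm 1 satisfies, after each sample,*
$$
E_t\le V_{\mathcal M}\le E_t+L-1+\delta,\qquad|\mathcal M|\le C\,m\,(L/\delta)^{3p}(\log R)^{p+2}\,R^{(p-1)/L}.
$$

*Proof:* Since $\mathcal M$ is a subset of the samples, $V_{\mathcal M}\ge E_t$. Lemma 4 gives
$$
V_{\mathcal M}\le F_t+\tau J\le E_t+L-1+(L+3)\eta\le E_t+L-1+\delta.
$$

A sample with $b_i\ge R-1$ is never accepted. Indeed, $G_{i,k}$ is empty for $k\ge1$, and $G_{i,0}$ lies in the unit ball about $x_i$, whereas $w_0\ge\sqrt{2R\eta}>1$.

Take a smallest reference memory $I$. Every accepted sample either belongs to $I$, or belongs to the set $\mathcal A$ of Lemma 5 for some $j\in I$ and some level $k$. Therefore
$$
|\mathcal M|\le m+C\,mL\,\Lambda J^2(L/\tau)^p.
$$
Finally, substitute $J\le C\log R$, $L/\tau=3L^2J/\delta$, and $\Lambda\le(6L/\delta)^{(p-1)/2}R^{(p-1)/L}$. ■

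*Remarks:* The algorithm needs neither $m$ nor the length of the stream. Its guarantee holds for every stream, so it remains valid in closed loop, where the samples depend on the memory. It also applies unchanged to samples from the stochastic planner of [1].

The states of stored samples of equal rank are more than $\tau$ apart. So the memory also obeys the covering bound $C(J+1)(R/\tau)^p$, however large $m$ is. □

### 4.3. The Optimal Overhead

We return to the original units and combine the two bounds.

**Corollary 1.** *Fix $\gamma$, $\ell>0$, and a compact set $X\subset\mathbb R^p$ with nonempty interior, where $p\ge2$. As $\varepsilon\to0$:*

*(i) for each fixed noninteger $c>1$, the smallest overhead of a manager with error factor $c$ is $\varepsilon^{-(p-1)/\lceil c\rceil}$, up to polylogarithmic factors;*

*(ii) polylogarithmic overhead can be achieved with error factor $O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$, and it requires an error factor of at least this order.*

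*Proof:* Theorem 3 applies with $R$ a sufficiently large multiple of $1/\varepsilon$. Theorem 1 applies with $R$ a sufficiently small multiple.

Consider a manager with error factor at most $L-\delta$ and overhead $W$. Turn it into a learner by switching permanently to the constant bound $V_{\max}$ if it ever stores more than $WL$ samples. The streams of Section 3 draw on a fixed set of at most $(L+1)R^{p-1}$ samples. For $L=O(\log R)$, this learner thus needs $O(WL\log R)$ bits, and it satisfies both conditions of Theorem 1.

For (i), take $L=\lceil c\rceil$ and $\delta=\min\{c-L+1,\ L-c\}$ in both theorems.

For the upper bound in (ii), take $\delta=1/2$ and $L=\lceil\log R/\log\log R\rceil$. For the lower bound we may assume $1\le c\le\log R$, and take $\delta=1/2$ and $L=\lceil c\rceil+1$. If $W$ is polylogarithmic, Theorem 1 forces $R^{1/L}\le(\log R)^{O(1)}$. Hence $L=\Omega(\log R/\log\log R)$. ■

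## 5. Conclusions and Future Work

We determined how far online memory management can be improved for Lipschitz b-values in Euclidean spaces of dimension at least two. Any constant error factor leaves a worst-case overhead that is polynomial in $1/\varepsilon$. For noninteger $c>1$, its exponent is exactly $(p-1)/\lceil c\rceil$. Changing the representation does not help, as long as the learned function must remain an upper bound. The exponent is attained by judging each sample on both the height and the width of its contribution.

Several questions remain open. At integer $c\ge2$, our bounds place the exponent between $(p-1)/(c+1)$ and $(p-1)/c$. Our reference is charged for every sample it ever stores. The lower bound also holds against a reference charged only for its peak memory, but we have no matching manager for that comparison. Finally, practical use of Algorithm 1 would require a fast way to estimate the measures in its acceptance test.
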